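\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\iid}{\mathrm{IID}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Reliability Function of Oblivious Relaying\\ at All Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In oblivious relaying, or the information bottleneck channel, the output of a discrete memoryless channel is described to the receiver over a rate-limited link by a relay that knows the codebook ensemble but not the codebook. For the constant composition ensemble, Wu and Joudeh bounded the exponent of the ensemble-average error probability from both sides and left its value open.

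We determine this exponent for every channel with finite alphabets, every code rate and every link capacity. More precisely, we show that a single-letter formula gives the smallest ensemble-average error probability up to a factor polynomial in the blocklength, uniformly in the two rates and the composition. It follows that the achievable exponent of Wu and Joudeh is exact, that binning contributes nothing to it, and that the strengthened sphere packing bound they conjectured is valid. We obtain a characterization of the same precision for the IID ensemble, and show that no permutation-invariant codeword distribution has a larger exponent than the best constant composition ensemble. For the binary symmetric channel with uniform inputs, we evaluate the exponent in terms of scalar optimizations and find that the two ensembles perform equally well.
\end{abstract}

\section{Introduction}
We consider communication over two hops. The first is a discrete memoryless channel (DMC) $W$ from a transmitter to a relay, and the second is a noiseless link of capacity $B$ from the relay to a receiver. The relay must choose what to forward without knowing the channel codebook. Sanderovich \emph{et al.}~\cite{SSSK} formalized this restriction by drawing the codebook at random and revealing it only to the two ends. For an IID codebook ensemble, they showed that the capacity is
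\begin{equation}
C(B)=\max_{P_X,P_{U|Y}} I(X;U)\qquad \text{s.t.}\quad I(Y;U)\le B,
\end{equation}
where $X\to Y\to U$. The model is called oblivious relaying, or the information bottleneck (IB) channel, and it serves as an abstraction of a radio unit that only quantizes its signal for a central processor.

\subsection{Channel Reliability}
Below capacity, the ensemble-average error probability can be made to decay exponentially, and the best exponent is the reliability function $E(R,B)$. Following their earlier work~\cite{WJ24}, Wu and Joudeh~\cite{WJ} studied it under the constant composition ensemble. Their main theorem is the lower bound $E(R,B)\ge\max_P E_{\mathrm r}(R,B,P)$, where
\begin{align}
E_{\mathrm r}(R,B,P)\triangleq\min_{Q_Y}\max_{Q_{U|Y}}\min_{\substack{Q_{X|YU}:\\Q_X=P}}\ & D(Q_{Y|X}\|W|P)+I_Q(X;U|Y)\nonumber\\
&+\big|I_Q(X;U)-R-|I_Q(Y;U)-B|^+\big|^+ \label{eq:Er}
\end{align}
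for an arbitrary auxiliary alphabet $\cU$. The relay in their scheme quantizes and then bins, and $|I_Q(Y;U)-B|^+$ is the exponent of the bin size. They also proved the upper bound $E(R,B)\le\max_PE_{\mathrm{sp}}(R,B,P)$, with
\begin{equation}
E_{\mathrm{sp}}(R,B,P)\triangleq\min_{Q_Y}\ \max_{\substack{Q_{U|Y}:\\ I_Q(Y;U)\le B}}\ \min_{\substack{Q_{X|Y}:\ Q_X=P,\\ I_Q(X;U)\le R}} D(Q_{Y|X}\|W|P), \label{eq:Esp}
\end{equation}
where $X\to Y\to U$ under $Q$. They asked whether the two bounds meet anywhere below capacity, and conjectured that \eqref{eq:Esp} can be replaced by
\begin{equation}
\tilde E_{\mathrm{sp}}(R,B,P)\triangleq\min_{Q_Y}\ \max_{\substack{Q_{U|Y}:\\ I_Q(Y;U)\le B}}\ \min_{\substack{Q_{X|YU}:\ Q_X=P,\\ I_Q(X;U)\le R}} D(Q_{Y|X}\|W|P)+I_Q(X;U|Y). \label{eq:Econj}
\end{equation}
To our knowledge, \eqref{eq:Er} and \eqref{eq:Esp} are the best bounds available. Nonasymptotic achievability results appear in~\cite{LAL}.

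Without a bottleneck, the random coding exponent is exact for the average code at all rates, as Gallager showed for the IID ensemble~\cite{Gal}. The difficulty in the IB channel is that the relay can be any function of its $n$ observations. The channel from the codeword to the forwarded index then has memory, and is itself subject to optimization.

\subsection{Connections to Guessing and Source Coding}
The term $I_Q(X;U|Y)$ has been obtained in converses for three related problems. Kang and Liu~\cite{KL} derived it for source coding with a helper, improving the upper bound of Kelly and Wagner~\cite{KW}. Graczyk, Lapidoth, Merhav and Pfister~\cite{GLMP} found the exact exponent of the guessing moments with compressed side information. Wu and Joudeh~\cite{WJ25} later found the exact excess-distortion exponent of IB source coding. These are the results closest to ours. From this line of work we take the idea of forming an auxiliary variable from the past observations and letting the test distribution of $X_i$ depend on it.

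These results concern memoryless sources and are stated at the level of exponents. In our problem the test distribution has to produce codewords of exactly the prescribed composition, and it has to account for error events on both sides of the threshold $I_Q(X;U)=R$. We meet both requirements at only a polynomial cost.

\subsection{Contributions and Organization}
First, we determine the smallest ensemble-average error probability of the IB channel under the constant composition ensemble, up to a polynomial factor. The result holds at all rates and for every finite DMC, including channels with zero entries. The main new step is a converse that applies to every relay mapping.

Second, we show that the resulting exponent equals \eqref{eq:Er}, so the main theorem of~\cite{WJ} holds with equality. We also show that binning can be removed, that $|\cY|+1$ auxiliary letters suffice, and that \eqref{eq:Econj} is a valid upper bound.

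Finally, we extend the characterization to the IID ensemble, compare it with other permutation-invariant ensembles, and solve the binary symmetric channel (BSC) with uniform inputs.

Section~\ref{sec:setup} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:prop} collects properties of the exponent. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the two halves of the main theorem. Sections~\ref{sec:other} and~\ref{sec:bsc} treat other ensembles and the BSC, and Section~\ref{sec:concl} concludes. Three technical lemmas are proved in the appendices.

\subsection{Notation}
Alphabets are finite, logarithms are natural, $[n]=\{1,\dots,n\}$ and $|t|^+=\max\{t,0\}$. We write $\cP(\cX)$ for the probability mass functions (pmfs) on $\cX$, $\cP_n(\cX)$ for the types of length $n$, and $\cT_n(P)$ for a type class. Sequences are in bold, and $\hat P_{\bx}$, $\hat P_{\bx\by}$, $\hat P_{\bx|\bu}$ are their types, joint types and conditional types. We use the standard counting bounds for types~\cite[Ch.~2]{CK}. The output pmf of a kernel $V$ with input pmf $q$ is $q\cdot V$, and $\langle a,P\rangle=\sum_xa(x)P(x)$.

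A pair $(x,y)$ is \emph{allowed} if $W(y|x)>0$. A pmf or kernel is allowed if it gives mass only to allowed pairs. We call $(P,Q_Y)$ \emph{compatible} if $P$ and $Q_Y$ are the marginals of an allowed pmf. The smallest positive entry of $W$ is $w$. Unless stated otherwise, the constants in $O(\cdot)$ depend only on $W$ and its alphabets, and the estimates hold for all $n\ge2$.

\section{Problem Setup}\label{sec:setup}
We use the model of~\cite{WJ}. Fix $R>0$ and $B\ge0$, and let $M=\lceil e^{nR}\rceil\ge2$ and $N=\lfloor e^{nB}\rfloor\ge1$. The codebook $\bm C=(\bm X(1),\dots,\bm X(M))$ consists of independent codewords with a common pmf $\pi$ on $\cX^n$. The codeword of a uniformly chosen message is sent through $W^n$. The relay observes the output $\bm Y$ and forwards $L=\varphi(\bm Y)$, where $\varphi:\cY^n\to[N]$ may depend on $\pi$ but not on $\bm C$. The receiver estimates the message from $(L,\bm C)$.

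Let $\lambda(\pi)$ be the error probability, averaged over the message and the codebook and minimized over all relay mappings and decoders. We write $\lambda^*(n,R,B,P)$ for $\lambda(\pi)$ when $\pi$ is uniform on $\cT_n(P)$, which is the constant composition ensemble. We write $\lambda^*_{\iid}(n,R,B,P)$ when $\pi=P^n$. The reliability function is
\begin{equation}
E(R,B)\triangleq\liminf_{n\to\infty}-\frac1n\log\min_{P\in\cP_n(\cX)}\lambda^*(n,R,B,P).
\end{equation}

\section{Main Results and Discussions}\label{sec:main}
\subsection{Reliability Function}
Given $P$ and $R$, define for a pmf $Q=Q_{XYU}$
\begin{equation}
J(Q)\triangleq D(Q_{XY}\|P\times W)+I_Q(X;U|Y)+\big|D(Q_{X|U}\|P|Q_U)-R\big|^+. \label{eq:J}
\end{equation}
When $Q_X=P$, this equals $D(Q_{Y|X}\|W|P)+I_Q(X;U|Y)+|I_Q(X;U)-R|^+$. Let
\begin{align}
F(R,B,P,Q_Y)&\triangleq\sup_{\substack{Q_{U|Y}:\\I_Q(Y;U)\le B}}\ \min_{\substack{Q_{X|YU}:\\Q_X=P}}J(Q), \label{eq:F}\\
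E^*(R,B,P)&\triangleq\min_{Q_Y}F(R,B,P,Q_Y), \label{eq:Estar}
\end{align}
where the supremum is also over all finite alphabets $\cU$.

\begin{theorem}\label{thm:main}
For every DMC $W$ with finite alphabets there is a constant $c$ such that, for all $n\ge2$, $R>0$, $B\ge0$ and $P\in\cP_n(\cX)$,
\begin{equation}
n^{-c}e^{-nE^*(R,B,P)}\le\lambda^*(n,R,B,P)\le n^{c}e^{-nE^*(R,B,P)}. \label{eq:main}
\end{equation}
The supremum in \eqref{eq:F} is attained with $|\cU|=|\cY|+1$, the function $E^*$ is continuous in $P$, and
\begin{equation}
E(R,B)=\max_{P\in\cP(\cX)}E^*(R,B,P). \label{eq:rel}
\end{equation}
\end{theorem}
\begin{proof}
See Sections~\ref{sec:prop}--\ref{sec:conv}.
\end{proof}

The expression \eqref{eq:Estar} appears in a remark of~\cite{WJ} as the exponent achieved without binning. What Theorem~\ref{thm:main} adds is that no relay does better, even by a superpolynomial factor.

We briefly describe the converse. The relay partitions each output type class into cells. On a given cell, we predict each output symbol from the earlier ones and use the prediction to tilt the backward channel. The tilt has two parameters: a number $\rho\in[0,1]$ associated with the rate, and a vector $a$ associated with the composition. For at least half of the sequences in the cell, we control the cost of the tilt for all values of $(\rho,a)$ at once. This allows us to choose $(\rho,a)$ separately for each output sequence, by a fixed point argument, so that the composition and the rate condition are met in expectation. A small ball estimate then shows that they are met with at least inverse-polynomial probability.

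\subsection{Binning and the Sphere Packing Bound}
\begin{corollary}\label{cor:bin}
If \eqref{eq:Er} and \eqref{eq:Econj} are evaluated with $|\cU|\ge|\cY|+1$, then for all $R>0$, $B\ge0$ and $P$,
\begin{equation}
E_{\mathrm r}(R,B,P)=E^*(R,B,P)\le\tilde E_{\mathrm{sp}}(R,B,P).
\end{equation}
In particular, $E(R,B)=\max_PE_{\mathrm r}(R,B,P)\le\max_P\tilde E_{\mathrm{sp}}(R,B,P)$.
\end{corollary}
\begin{proof}
See Section~\ref{sec:corbin}.
\end{proof}

Thus binning, which was introduced in~\cite{WJ} to enlarge the exponent, brings no gain once $|\cU|\ge|\cY|+1$. Also, no exponent achievable in this model, including the one in~\cite{WJ24}, can exceed $\max_PE_{\mathrm r}$. This settles a comparison left open in~\cite{WJ}.

\subsection{Other Ensembles}
Let $E^*_{\iid}(R,B,P)$ be defined by \eqref{eq:F} and \eqref{eq:Estar} without the constraint $Q_X=P$. Clearly $E^*_{\iid}\le E^*$.

\begin{theorem}\label{thm:iid}
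For every finite DMC $W$ and every $P\in\cP(\cX)$ there is a constant $c$, depending on $W$ and $P$, such that for all $n\ge2$, $R>0$ and $B\ge0$,
\begin{equation}
n^{-c}e^{-nE_{\iid}^*(R,B,P)}\le\lambda_{\iid}^*(n,R,B,P)\le n^{c}e^{-nE_{\iid}^*(R,B,P)}.
\end{equation}
Again $|\cU|=|\cY|+1$ suffices.
\end{theorem}
\begin{corollary}\label{cor:exch}
If the codeword pmf $\pi$ is invariant under permutations of the coordinates, then $\lambda(\pi)\ge n^{-c}e^{-nE(R,B)}$ for all $n\ge2$, where $c$ depends only on $W$.
\end{corollary}
\begin{proof}[Proofs]
See Section~\ref{sec:other}.
\end{proof}

\subsection{Binary Symmetric Channel}
Let $\cX=\cY=\{-1,1\}$ and $W(y|x)=(1+\beta xy)/2$ with $0<\beta<1$. For $m,s\in[-1,1]$, define
\begin{align}
\eta(m)&\triangleq\tfrac{1+m}{2}\log(1+m)+\tfrac{1-m}{2}\log(1-m),\\
K(m,s)&\triangleq\sup_{v\in\mathbb R}\Big\{m\artanh(\beta\tanh v)-sv-\tfrac12\log\big(1+(1-\beta^2)\sinh^2v\big)\Big\}. \label{eq:K}
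\end{align}
For $B>0$, let $m_B\in(0,1]$ solve $\eta(m_B)=\min\{B,\log2\}$.

\begin{theorem}\label{thm:bsc}
For the BSC with uniform $P$, and all $R,B>0$,
\begin{equation}
E^*(R,B,P)=E^*_{\iid}(R,B,P)=\min_{0\le s\le\beta m_B}\big\{K(m_B,s)+|\eta(s)-R|^+\big\}. \label{eq:bsc}
\end{equation}
Moreover, the bound \eqref{eq:Esp} satisfies
\begin{equation}
\liminf_{R\uparrow\eta(\beta m_B)}\frac{E_{\mathrm{sp}}(R,B,P)}{E^*(R,B,P)}\ge\frac1{m_B^2}. \label{eq:gap}
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:bsc}.
\end{proof}

Here $\eta(\beta m_B)$ is the rate at which \eqref{eq:bsc} reaches zero. For this channel and composition, the two bounds of~\cite{WJ} therefore fail to meet just below that rate whenever $B<\log 2$, and the factor in \eqref{eq:gap} is unbounded as $B\to0$.

\section{Properties of the Exponent}\label{sec:prop}
Let $j(P,Q_{YU})$ denote the inner minimum in \eqref{eq:F}. It is finite exactly when $(P,Q_Y)$ is compatible. Expanding \eqref{eq:J} gives
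\begin{equation}
J(Q)=\E_Q\log\frac{Q_{X|YU}(X|Y,U)}{P(X)W(Y|X)}-H(Q_Y)+\big|D(Q_{X|U}\|P|Q_U)-R\big|^+. \label{eq:Jexp}
\end{equation}

\subsection{Removing the Bins}
\begin{lemma}\label{lem:erase}
For every $Q_{YU}$, the inner minimum in \eqref{eq:Er} is at most $F(R,B,P,Q_Y)$. Moreover, for all $t\ge0$,
\begin{equation}
F(R,B,P,Q_Y)\le F(R,B+t,P,Q_Y)\le F(R,B,P,Q_Y)+t. \label{eq:lip}
\end{equation}
\end{lemma}
\begin{proof}
Assume that $(P,Q_Y)$ is compatible and that $t_0\triangleq I(Y;U)-B>0$, since otherwise the claims about $Q_{YU}$ are immediate. Using a coin independent of $(Y,U)$, let $U'=U$ with probability $B/I(Y;U)$, and let $U'$ be an erasure symbol otherwise. Then $I(Y;U')=B$ and $I(Y;U|U')=t_0$.

Generate $X$ from $(Y,U')$, conditionally independently of $U$, by a kernel attaining $j(P,Q_{YU'})$. This value is at most $F(R,B,P,Q_Y)$. We have $X\sim P$ and
\begin{align}
I(X;U|Y)&\le I(X;U,U'|Y)=I(X;U'|Y),\\
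I(X;U)&\le I(X;U')+I(X;U|U')\le I(X;U')+t_0.
\end{align}
The triples $(X,Y,U)$ and $(X,Y,U')$ share the same $Q_{XY}$. Substituting the pmf of $(X,Y,U)$ in \eqref{eq:Er} proves the first claim. Substituting it in \eqref{eq:J} gives $j(P,Q_{YU})\le F(R,B,P,Q_Y)+t_0$, which implies the second inequality in \eqref{eq:lip}. The first inequality there holds by definition.
\end{proof}

It is clear that $F$ is also $1$-Lipschitz in $R$. Rounding $e^{nR}$ and $e^{nB}$ therefore changes $nE^*$ by $O(1)$, and from now on we assume that $M=e^{nR}$ and $N=e^{nB}$.

\subsection{Cardinality Bound}
\begin{lemma}\label{lem:card}
The supremum in \eqref{eq:F} is unchanged if we require $|\cU|=|\cY|+1$.
\end{lemma}
\begin{proof}
Let $(P,Q_Y)$ be compatible, and restrict the alphabets to the supports of $P$ and $Q_Y$. For $\rho\in[0,1]$, $a\in\mathbb R^{\cX}$ and $q\in\cP(\cY)$, put
\begin{equation}
\psi_{\rho,a}(q)=\min_{V}\Big\{\sum_{x,y}q(y)V(x|y)\Big[\log\frac{V(x|y)}{P(x)W(y|x)}+a(x)\Big]+\rho D(q\cdot V\|P)\Big\},
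\end{equation}
where $V$ ranges over the allowed kernels. This function is continuous in $q$.

In \eqref{eq:Jexp}, write $|t|^+=\max_{\rho\in[0,1]}\rho t$, and enforce $Q_X=P$ by adding $\sup_a\langle a,Q_X-P\rangle$. The resulting objective is affine in $(\rho,a)$, and it is continuous and convex on the compact convex set of allowed kernels $Q_{X|YU}$. The minimax theorem gives
\begin{equation}
j(P,Q_{YU})=\sup_{\rho,a}\Big\{\sum_uQ_U(u)\psi_{\rho,a}(Q_{Y|U=u})-\langle a,P\rangle-\rho R\Big\}-H(Q_Y). \label{eq:dual}
\end{equation}
Fix $Q_{YU}$ and $(\rho,a)$. By the support lemma~\cite[App.~C]{EK}, there is a variable $U'$ with at most $|\cY|+1$ values that preserves $Q_Y$, $H(Y|U)$ and the average of $\psi_{\rho,a}$. It has the same mutual information with $Y$ and gives the same value to the braces in \eqref{eq:dual}. Taking suprema over $(\rho,a)$ and $Q_{U|Y}$ completes the proof.
\end{proof}

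\subsection{Continuity}
The next lemma lets us correct marginals without creating pairs that are not allowed.

\begin{lemma}\label{lem:repair}
Let $A$ and $A^\circ$ be nonnegative $k\times\ell$ matrices. Let $\epsilon$ be the $\ell_1$ distance between their vectors of row sums plus the $\ell_1$ distance between their vectors of column sums. There is a matrix $A'$ with the row and column sums of $A^\circ$ such that each entry of $A'$ lies between the corresponding entries of $A$ and $A^\circ$, and $\|A'-A\|_1\le(k+\ell)\epsilon$. If $A$ and $A^\circ$ are integer matrices, $A'$ can be chosen to be one.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:repair}.
\end{proof}

Let $\omega(t)=t\log(e+1/t)$ and $\omega(0)=0$. On a fixed alphabet, the entropies of two pmfs at $\ell_1$ distance $O(t)$ differ by $O(\omega(t))$; see~\cite[Lemma~2.7]{CK}.

\begin{lemma}\label{lem:cont}
Let $|\cU|=|\cY|+1$, and let $(P,Q_Y)$ and $(P',Q'_Y)$ be compatible. Uniformly in $R$ and $B$,
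\begin{align}
|j(P,Q_{YU})-j(P',Q'_{YU})|&=O\big(\omega(\|P-P'\|_1+\|Q_{YU}-Q'_{YU}\|_1)\big), \label{eq:cj}\\
|F(R,B,P,Q_Y)-F(R,B,P',Q'_Y)|&=O\big(\omega(\|P-P'\|_1+\|Q_Y-Q'_Y\|_1)\big). \label{eq:cF}
\end{align}
The extrema in \eqref{eq:F} and \eqref{eq:Estar} are attained, and for all $P,P'$,
\begin{equation}
|E^*(R,B,P)-E^*(R,B,P')|=O\big(\omega(\|P-P'\|_1)\big). \label{eq:cE}
\end{equation}
\end{lemma}
\begin{proof}
Let $Q$ attain $j(P,Q_{YU})$, and let $Q^\circ$ be any allowed pmf with marginals $P'$ and $Q'_{YU}$. Apply Lemma~\ref{lem:repair} with rows $\cX$ and columns $\cY\times\cU$. We obtain an allowed pmf with the marginals of $Q^\circ$ whose distance from $Q$ is $O(\|P-P'\|_1+\|Q_{YU}-Q'_{YU}\|_1)$. For allowed pmfs satisfying the composition constraint, $J$ is a Lipschitz function of finitely many entropies and of the linear term $\E_Q\log W(Y|X)$. This proves one direction of \eqref{eq:cj}, and the other is symmetric.

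For \eqref{eq:cF}, use Lemma~\ref{lem:card} and take the same $Q_{U|Y}$ on both sides. Then $I(Y;U)$ changes by $O(\omega(\|Q_Y-Q'_Y\|_1))$, and \eqref{eq:cj} and \eqref{eq:lip} give the claim. The extrema are attained by continuity and compactness, since the $Q_Y$ compatible with $P$ form a polytope.

Finally, write a minimizer for $P$ as $Q_Y=P\cdot\tilde W$, with an allowed channel $\tilde W$ defined on all of $\cX$. Then $Q'_Y=P'\cdot\tilde W$ is compatible with $P'$, and $\|Q_Y-Q'_Y\|_1\le\|P-P'\|_1$. So \eqref{eq:cE} follows from \eqref{eq:cF} and symmetry.
\end{proof}

Because types approximate every pmf, \eqref{eq:rel} follows from \eqref{eq:main} and \eqref{eq:cE}. For Theorem~\ref{thm:main}, it remains to prove \eqref{eq:main}.

\subsection{Proof of Corollary \ref{cor:bin}}\label{sec:corbin}
Lemma~\ref{lem:erase} gives $E_{\mathrm r}\le E^*$. Restricting the maximum in \eqref{eq:Er} to $I_Q(Y;U)\le B$ and using Lemma~\ref{lem:card} gives the reverse inequality. Restricting the inner minimum in \eqref{eq:F} to $I_Q(X;U)\le R$ gives $E^*\le\tilde E_{\mathrm{sp}}$. The last statement follows from \eqref{eq:rel}.

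\section{Achievability}\label{sec:ach}
\subsection{Error Probability}
We first remove the codebook from the problem. Let $\pi$ be a nonnegative measure on $\cX^n$. Given a total order $\preceq_l$ on $\cX^n$ for each $l\in[N]$, let $G_l(\bx)=\pi[\{\bar{\bx}:\bar{\bx}\preceq_l\bx\}]$. Define
\begin{equation}
\Lambda(\pi)\triangleq\min_{\varphi,\,(\preceq_l)}\ \sum_{\bx,\by}\pi(\bx)W^n(\by|\bx)\min\{1,MG_{\varphi(\by)}(\bx)\}. \label{eq:Lambda}
\end{equation}
This is a form of the random coding union bound~\cite{PPV}, whose tightness up to a constant is standard.

\begin{lemma}\label{lem:rank}
For every pmf $\pi$, we have $\frac18\Lambda(\pi)\le\lambda(\pi)\le\Lambda(\pi)$.
\end{lemma}
\begin{proof}
Let $\bm X$ be the transmitted codeword. Since the relay is oblivious, the other $M-1$ codewords are independent of $(\bm X,L)$. For the upper bound, decode to a codeword that comes first under $\preceq_L$, and apply the union bound.

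For the lower bound, fix $\varphi$ and let $\preceq_l$ list the sequences in decreasing order of $W^n[\varphi^{-1}(l)|\bx]$. Maximum likelihood decoding with uniform tie breaking is optimal. It errs with probability at least $1/2$ whenever another codeword $\bar{\bm X}$ satisfies $\bar{\bm X}\preceq_L\bm X$. Given $(\bm X,L)$, and with $g=G_L(\bm X)$, that event has probability
\begin{equation}
1-(1-g)^{M-1}\ge(1-e^{-1})\min\{1,(M-1)g\}\ge\tfrac14\min\{1,Mg\}. \qedhere
\end{equation}
\end{proof}

It follows from \eqref{eq:Lambda} that
\begin{equation}
\pi\ge t\pi',\quad 0<t\le1\qquad\Longrightarrow\qquad\Lambda(\pi)\ge t^2\Lambda(\pi'). \label{eq:mono}
\end{equation}
Let $\pi_0$ be the restriction of $P^n$ to $\cT_n(P)$. The uniform pmf on $\cT_n(P)$ lies between $\pi_0$ and $(n+1)^{|\cX|}\pi_0$. It therefore suffices to prove \eqref{eq:main} with $\Lambda(\pi_0)$ in place of $\lambda^*$. In this section and the next, $G_l$ is computed under $\pi_0$, and $E^*$ stands for $E^*(R,B,P)$.

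\subsection{Bottleneck Codebook}
The construction is the type covering scheme of~\cite{WJ}, with polynomial factors tracked. Output types that are not compatible with $P$ have probability zero and can be mapped arbitrarily.

For each compatible type $Q_Y$, take a maximizer in \eqref{eq:F} with $|\cU|=|\cY|+1$. Round it to a joint type $\tilde Q_{YU}$ with the same marginal $Q_Y$, at distance $O(1/n)$. By Lemma~\ref{lem:cont},
\begin{equation}
I_{\tilde Q}(Y;U)\le B+O\Big(\frac{\log n}n\Big),\qquad j(P,\tilde Q_{YU})\ge E^*-O\Big(\frac{\log n}n\Big). \label{eq:round}
\end{equation}
A uniformly drawn $\bu\in\cT_n(\tilde Q_U)$ has joint type $\tilde Q_{YU}$ with a given $\by\in\cT_n(Q_Y)$ with probability at least $n^{-O(1)}e^{-nI_{\tilde Q}(Y;U)}$. By a union bound over $\by$, some set of $n^{O(1)}e^{nI_{\tilde Q}(Y;U)}$ sequences contains such a partner $\bu(\by)$ for every $\by\in\cT_n(Q_Y)$.

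Over all types, we use at most $n^{O(1)}N$ sequences. Divide them into $N$ groups of size $n^{O(1)}$, and let $\varphi(\by)$ be the index of the group containing $\bu(\by)$.

\subsection{Error Exponent}
Let $\preceq_l$ list the sequences $\bx$ in decreasing order of the maximum of $D(\hat P_{\bx|\bu}\|P|\hat P_{\bu})$ over $\bu$ in group $l$. For each $\bu$, the set of $\bx$ on which this divergence is at least $t$ has $P^n$-probability at most $n^{O(1)}e^{-nt}$. Hence, if $(\bx,\by,\bu(\by))$ has joint type $Q$,
\begin{equation}
\min\{1,MG_{\varphi(\by)}(\bx)\}\le n^{O(1)}\exp\big\{-n|D(Q_{X|U}\|P|Q_U)-R|^+\big\}.
\end{equation}
At most $e^{n(H_Q(Y)+H_Q(X|Y,U))}$ pairs $(\bx,\by)$ give this joint type, and each has $P^n(\bx)W^n(\by|\bx)=e^{n\E_Q\log(P(X)W(Y|X))}$. By \eqref{eq:Jexp}, their total contribution to \eqref{eq:Lambda} is at most $n^{O(1)}e^{-nJ(Q)}$.

Every $Q$ that contributes has $Q_X=P$, and $Q_{YU}$ is one of the chosen types $\tilde Q_{YU}$. Summing over the polynomially many $Q$ and using \eqref{eq:round} gives $\Lambda(\pi_0)\le n^{O(1)}e^{-nE^*}$.

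\section{Converse}\label{sec:conv}
The converse rests on the following statement about a single cell of the relay mapping.

\begin{proposition}\label{prop:cell}
Let $P$ and $Q_Y$ be the marginals of an allowed joint type. Let $\cA\subseteq\cT_n(Q_Y)$ be nonempty, and put $b=H(Q_Y)-\frac1n\log|\cA|$. Let $\preceq$ be any total order on $\cX^n$, and let $G(\bx)=\pi_0[\{\bar{\bx}:\bar{\bx}\preceq\bx\}]$. Then at least half of the sequences $\by\in\cA$ satisfy
\begin{equation}
\sum_{\bx\in\cT_n(P)}P^n(\bx)W^n(\by|\bx)\min\{1,MG(\bx)\}\ge n^{-O(1)}e^{-n(H(Q_Y)+F(R,b,P,Q_Y))}. \label{eq:cell}
\end{equation}
\end{proposition}

We prove the proposition in Sections~\ref{sec:tilt}--\ref{sec:cellproof} and deduce the converse in Section~\ref{sec:assemble}. For the proof, delete the letters outside the supports of $P$ and $Q_Y$. Then $P(x)\ge1/n$ for every $x$, and every $y$ belongs to an allowed pair.

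\subsection{Definitions and Notation}\label{sec:tilt}
Put
\begin{equation}
\kappa=|\cX|\log\big(2|\cX|n^4/w\big),\qquad\Theta=[0,1]\times[0,\kappa]^{\cX}.
\end{equation}
For $\theta=(\rho,a)\in\Theta$ and a positive function $r$ on $\cX$, define the tilted backward channel
\begin{equation}
V_{\theta,r}(x|y)=\frac{P(x)W(y|x)e^{-a(x)}r(x)^{-\rho}}{Z_\theta(y,r)}, \label{eq:V}
\end{equation}
where $Z_\theta(y,r)$ is the normalizing constant. The next lemma chooses $r$ to be essentially the density, relative to $P$, of the pmf that this channel produces.

\begin{lemma}\label{lem:tilt}
For every $q\in\cP(\cY)$ and $\theta\in\Theta$, one can choose $r=r_{\theta,q}$ such that
\begin{equation}
r(x)=\frac1n+\frac1{P(x)}\sum_yq(y)V_{\theta,r}(x|y)\qquad\forall x\in\cX, \label{eq:fix}
\end{equation}
and such that, for all $\theta,\theta'\in\Theta$ and $x\in\cX$,
\begin{equation}
|\log r_{\theta,q}(x)-\log r_{\theta',q}(x)|\le3n^{5/2}\|\theta-\theta'\|_\infty^{1/2}. \label{eq:holder}
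\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tilt}.
\end{proof}

Note that \eqref{eq:fix} implies
\begin{equation}
\frac1n\le r(x)\le2n,\qquad\sum_xP(x)r(x)=1+\frac1n. \label{eq:rbounds}
\end{equation}

Let $\mu$ be the uniform pmf on $\cA$. For $\by\in\cA$, let $q_i$ be the conditional pmf of the $i$th symbol under $\mu$ given the prefix $y^{i-1}$. Put $r_i=r_{\theta,q_i}$ and $V_i=V_{\theta,r_i}$. These depend on $\theta$ and on $y^{i-1}$, but not on later symbols. Define
\begin{align}
V_\theta(\bx|\by)&=\prod_{i=1}^nV_i(x_i|y_i),\qquad r_\theta(\bx\|\by)=\prod_{i=1}^nr_i(x_i),\\
\sigma_\theta(\bx,\by)&=\log r_\theta(\bx\|\by)-nR,\\
\Gamma_\theta(\by)&=-\sum_{i=1}^n\log Z_\theta(y_i,r_i)-n\langle a,P\rangle-n\rho R,\\
\Delta_\theta(\by)&=\sum_{\bx\in\cT_n(P)}\frac{V_\theta(\bx|\by)}{G(\bx)\,r_\theta(\bx\|\by)}.
\end{align}
For $\bx\in\cT_n(P)$ we have $\sum_ia(x_i)=n\langle a,P\rangle$, so \eqref{eq:V} gives the identity
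\begin{equation}
P^n(\bx)W^n(\by|\bx)=V_\theta(\bx|\by)\,e^{-\Gamma_\theta(\by)+\rho\sigma_\theta(\bx,\by)}. \label{eq:identity}
\end{equation}
Thus $\Gamma_\theta$ is the cost of the change of measure. The quantity $\Delta_\theta$ measures how much the order $\preceq$ can gain over the score $r_\theta$.

\subsection{Bounds That Hold for All Tilts}
\begin{lemma}\label{lem:uniform}
At least half of the sequences $\by\in\cA$ satisfy, simultaneously for all $\theta\in\Theta$,
\begin{equation}
\Gamma_\theta(\by)\le n\big(H(Q_Y)+F(R,b,P,Q_Y)\big)+O(\log n),\qquad\Delta_\theta(\by)\le n^{O(1)}. \label{eq:uniform}
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the tail of $\Gamma_\theta$.} Fix $\theta$, and put $\gamma=n(H(Q_Y)+F(R,b,P,Q_Y))+1$. We claim that
\begin{equation}
\mu[\Gamma_\theta>\gamma+t]\le e^{-t}\qquad\forall t\ge0. \label{eq:tail}
\end{equation}
As in change of measure proofs of strong converses~\cite{TW}, we condition on the event in question. Call it $\cA'$, and assume that it is nonempty. Let $\bm Y'$ be uniform on $\cA'$, let $T$ be independent and uniform on $[n]$, and set
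\begin{equation}
Y=Y'_T,\qquad U=(T,Y'_1,\dots,Y'_{T-1}).
\end{equation}
Every sequence in $\cA'$ has type $Q_Y$, so $Y\sim Q_Y$. By the chain rule, $H(Y|U)=\frac1n\log|\cA'|$. Hence
\begin{equation}
I(Y;U)=b+\frac1n\log\frac1{\mu[\cA']}. \label{eq:IYU}
\end{equation}
The function $r_T$, which is still defined through $\mu$, is determined by $U$. We denote it by $r^U$.

Let $Q_{X|YU}$ attain $j(P,Q_{YU})$. Nonnegativity of $D\big(Q_{X|YU}(\cdot|y,u)\,\|\,V_{\theta,r^u}(\cdot|y)\big)$ gives
\begin{equation}
-\E\log Z_\theta(Y,r^U)\le\E\log\frac{Q_{X|YU}(X|Y,U)}{P(X)W(Y|X)}+\E\,a(X)+\rho\,\E\log r^U(X).
\end{equation}
Here $\E\,a(X)=\langle a,P\rangle$. By Jensen's inequality and \eqref{eq:rbounds},
\begin{equation}
\E\log r^U(X)\le D(Q_{X|U}\|P|Q_U)+\log(1+1/n).
\end{equation}
Now use $\rho z\le|z|^+$ and \eqref{eq:Jexp}, followed by \eqref{eq:IYU} and \eqref{eq:lip}. We obtain
\begin{equation}
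\E\,\Gamma_\theta(\bm Y')\le n\big(H(Q_Y)+j(P,Q_{YU})\big)+1\le\gamma+\log\frac1{\mu[\cA']}.
\end{equation}
The left side exceeds $\gamma+t$ by the definition of $\cA'$. This proves \eqref{eq:tail}.

\emph{Step 2: the mean of $\Delta_\theta$.} By \eqref{eq:fix}, for every prefix and every $x_i$,
\begin{equation}
\sum_{y_i}q_i(y_i)\frac{V_i(x_i|y_i)}{r_i(x_i)}\le P(x_i).
\end{equation}
Summing out $y_n,y_{n-1},\dots,y_1$ in this order shows that, for every $\bx$,
\begin{equation}
\sum_{\by\in\cA}\mu(\by)\frac{V_\theta(\bx|\by)}{r_\theta(\bx\|\by)}\le P^n(\bx).
\end{equation}
We finish with the harmonic sum estimate familiar from guessing~\cite{Ari}. Let $g_1<g_2<\cdots$ be the values of $G$ on $\cT_n(P)$. Then $g_1\ge n^{-n}$, all values are at most $1$, and $(g_k-g_{k-1})/g_k\le\log(g_k/g_{k-1})$. Therefore
\begin{equation}
\E_\mu\Delta_\theta\le\sum_{\bx\in\cT_n(P)}\frac{P^n(\bx)}{G(\bx)}\le1+n\log n. \label{eq:Dmean}
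\end{equation}

\emph{Step 3: all $\theta$ at once.} Let $\Theta_0$ consist of the points of $\Theta$ whose coordinates are multiples of $n^{-7}$. Since $\kappa=O(\log n)$, we have $|\Theta_0|\le n^{O(1)}$. By \eqref{eq:tail}, \eqref{eq:Dmean}, Markov's inequality and the union bound, at least half of $\cA$ satisfies
\begin{equation}
\Gamma_{\theta'}(\by)\le\gamma+\log(4|\Theta_0|),\qquad\Delta_{\theta'}(\by)\le4|\Theta_0|(1+n\log n)\qquad\forall\theta'\in\Theta_0.
\end{equation}
Given $\theta\in\Theta$, round each coordinate down to obtain $\theta'=(\rho',a')\in\Theta_0$. By \eqref{eq:holder}, each $\log r_i(x)$ changes by at most $3/n$. By \eqref{eq:V} and \eqref{eq:rbounds}, each $\log Z_\theta(y_i,r_i)$ and each finite $\log V_i(x|y_i)$ then changes by $O(1/n)$. Also $n\langle a,P\rangle$ changes by at most $1$, and $-n\rho R\le-n\rho'R$. Thus $\Gamma_\theta\le\Gamma_{\theta'}+O(1)$ and $\Delta_\theta\le O(1)\Delta_{\theta'}$.
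\end{proof}

\subsection{Choosing the Tilt}
We need a lower bound on the probability that a sum of independent vectors is close to its mean. The vectors need not be identically distributed, and their covariances may be degenerate.

\begin{lemma}[Small Ball]\label{lem:ball}
For every $d$ there is a constant $C_d$ with the following property. If $n\ge2$ and $\xi_1,\dots,\xi_n$ are independent, finitely supported, zero-mean random vectors in $[-1,1]^d$, then
\begin{equation}
\Prob\Big\{\Big\|\sum_{i=1}^n\xi_i\Big\|_\infty\le C_d\Big\}\ge n^{-C_d}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ball}.
\end{proof}

\begin{lemma}\label{lem:good}
For every $\by\in\cA$ there are $\theta=(\rho,a)\in\Theta$ and $\cG\subseteq\cT_n(P)$ such that $V_\theta[\cG|\by]\ge n^{-O(1)}$ and
\begin{equation}
\rho\,\sigma_\theta(\bx,\by)-|\sigma_\theta(\bx,\by)|^+\ge-O(\log n)\qquad\forall\bx\in\cG. \label{eq:good}
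\end{equation}
\end{lemma}
\begin{proof}
Fix $\by$, and let $\bm X\sim V_\theta(\cdot|\by)$. Its coordinates are independent. Since $P$ and $Q_Y$ are the marginals of an allowed joint type, we can also fix $\bx^\circ\in\cT_n(P)$ such that every pair $(x_i^\circ,y_i)$ is allowed.

\emph{Step 1: a fixed point.} Put $\bar\sigma=\E\,\sigma_\theta(\bm X,\by)$ and $\nu(x)=\sum_iV_i(x|y_i)$. Both are continuous in $\theta$ by \eqref{eq:holder}. Consider the map that sends $(\rho,a)$ to the Euclidean projection of $(\rho+\bar\sigma,\ a+\nu-nP)$ onto the box $\Theta$. By Brouwer's theorem it has a fixed point, which we take as $\theta$.

At this point, $\bar\sigma>0$ forces $\rho=1$ and $\bar\sigma<0$ forces $\rho=0$. Hence
\begin{equation}
\rho\bar\sigma=|\bar\sigma|^+. \label{eq:slack}
\end{equation}
In the same way,
\begin{equation}
\nu(x)>nP(x)\ \Rightarrow\ a(x)=\kappa,\qquad\nu(x)<nP(x)\ \Rightarrow\ a(x)=0. \label{eq:slacka}
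\end{equation}

\emph{Step 2: the mean composition.} We show that $\|\nu-nP\|_1\le2$. Suppose that $\nu\ne nP$. Both vectors sum to $n$, so by \eqref{eq:slacka} the function $a$ takes both of the values $0$ and $\kappa$. We can therefore split $\cX$ into nonempty sets $\cX_0$ and $\cX_1$ with $a(x')-a(x)\ge\kappa/|\cX|$ for all $x\in\cX_0$ and $x'\in\cX_1$.

By \eqref{eq:V} and \eqref{eq:rbounds}, whenever $(x,y_i)$ is allowed,
\begin{equation}
\frac{V_i(x'|y_i)}{V_i(x|y_i)}\le\frac{2n^3}{w}\,e^{a(x)-a(x')}\qquad\forall x'\in\cX. \label{eq:ratio}
\end{equation}
Apply this with $x=x^\circ_i$ at each of the $nP[\cX_0]$ positions where $x_i^\circ\in\cX_0$. By the choice of $\kappa$, we get $V_i[\cX_1|y_i]\le1/n$ at those positions. Hence $\nu[\cX_0]\ge nP[\cX_0]-1$.

On $\cX_0$ we have $a<\kappa$, so $\nu\le nP$ there. On $\cX_1$ we have $a>0$, so $\nu\ge nP$ there. It follows that $\|\nu-nP\|_1=2(nP[\cX_0]-\nu[\cX_0])\le2$.

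\emph{Step 3: staying near the mean.} Apply Lemma~\ref{lem:ball}, with $d=|\cX|+1$, to the centered versions of the vectors
\begin{equation}
\Big(\big(\mathbf 1\{X_i=x\}\big)_{x\in\cX},\ \frac{\log r_i(X_i)}{\log(2n^2)}\Big).
\end{equation}
They lie in $[-1,1]^d$ by \eqref{eq:rbounds}. We obtain a set $\cG_0$ of sequences of positive probability, with $V_\theta[\cG_0|\by]\ge n^{-O(1)}$, on which
\begin{equation}
\|n\hat P_{\bx}-\nu\|_1=O(1),\qquad|\sigma_\theta(\bx,\by)-\bar\sigma|=O(\log n). \label{eq:near}
\end{equation}
The map $z\mapsto\rho z-|z|^+$ is $1$-Lipschitz, and it vanishes at $\bar\sigma$ by \eqref{eq:slack}. So \eqref{eq:good} holds on $\cG_0$.

\emph{Step 4: the exact composition.} For $\bx\in\cG_0$, Step~2 and \eqref{eq:near} give $\|n\hat P_{\bx}-nP\|_1=O(1)$. Apply Lemma~\ref{lem:repair} to the integer matrices $n\hat P_{\bx\by}$ and $n\hat P_{\bx^\circ\by}$. It shows that changing $O(1)$ coordinates of $\bx$ produces some $\bx'\in\cT_n(P)$ with every pair $(x'_i,y_i)$ allowed. Choose one $\bx'$ for each $\bx$, and let $\cG$ be the set of these choices.

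By \eqref{eq:rbounds}, passing from $\bx$ to $\bx'$ changes $\sigma_\theta$ by $O(\log n)$, so \eqref{eq:good} holds on $\cG$. By \eqref{eq:ratio} and $\kappa=O(\log n)$, we have $V_\theta(\bx'|\by)\ge n^{-O(1)}V_\theta(\bx|\by)$. Each $\bx'$ arises from at most $n^{O(1)}$ sequences $\bx$, because a Hamming ball of radius $O(1)$ has polynomial size. Hence $V_\theta[\cG|\by]\ge n^{-O(1)}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cell}}\label{sec:cellproof}
Take $\by$ satisfying \eqref{eq:uniform}, and take $\theta$ and $\cG$ from Lemma~\ref{lem:good}. Write $h(\bx)=\min\{1,G(\bx)r_\theta(\bx\|\by)\}$. Since $MG=Gr_\theta e^{-\sigma_\theta}$, we have
\begin{equation}
\min\{1,MG(\bx)\}\ge h(\bx)\,e^{-|\sigma_\theta(\bx,\by)|^+}.
\end{equation}
By \eqref{eq:identity} and \eqref{eq:good}, the left side of \eqref{eq:cell} is therefore at least
\begin{equation}
n^{-O(1)}e^{-\Gamma_\theta(\by)}\sum_{\bx\in\cG}V_\theta(\bx|\by)h(\bx).
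\end{equation}
The Cauchy--Schwarz inequality and $1/h\le1+1/(Gr_\theta)$ give
\begin{equation}
\sum_{\bx\in\cG}V_\theta(\bx|\by)h(\bx)\ge\frac{V_\theta[\cG|\by]^2}{\sum_{\bx\in\cG}V_\theta(\bx|\by)/h(\bx)}\ge\frac{V_\theta[\cG|\by]^2}{1+\Delta_\theta(\by)}\ge n^{-O(1)}.
\end{equation}
The bound on $\Gamma_\theta(\by)$ in \eqref{eq:uniform} now proves \eqref{eq:cell}.

\subsection{Main Proof}\label{sec:assemble}
Take a minimizer in \eqref{eq:Estar}, and an allowed pmf that couples it with $P$. Round this pmf to a joint type at distance $O(1/n)$, keeping the marginal $P$ and all zero entries. Let $Q_Y$ be the output marginal of that joint type. By \eqref{eq:cF},
\begin{equation}
F(R,B,P,Q_Y)\le E^*+O\Big(\frac{\log n}n\Big).
\end{equation}

Fix any relay mapping $\varphi$ and any orders $(\preceq_l)$, and let $\cA_l=\varphi^{-1}(l)\cap\cT_n(Q_Y)$. The cells with $|\cA_l|\ge|\cT_n(Q_Y)|/(2N)$ cover at least half of $\cT_n(Q_Y)$. For each of them,
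\begin{equation}
H(Q_Y)-\frac1n\log|\cA_l|\le B+O\Big(\frac{\log n}n\Big).
\end{equation}
Apply Proposition~\ref{prop:cell} to each such cell with the order $\preceq_l$, and use \eqref{eq:lip}. At least a quarter of the sequences in $\cT_n(Q_Y)$ then contribute at least $n^{-O(1)}e^{-n(H(Q_Y)+E^*)}$ each to the sum in \eqref{eq:Lambda}. Since $|\cT_n(Q_Y)|\ge(n+1)^{-|\cY|}e^{nH(Q_Y)}$, we conclude that
\begin{equation}
\Lambda(\pi_0)\ge n^{-O(1)}e^{-nE^*}.
\end{equation}
This completes the proof of Theorem~\ref{thm:main}.

\section{Other Ensembles}\label{sec:other}
\subsection{Proof of Theorem \ref{thm:iid}}
Delete the inputs with $P(x)=0$, and then the outputs that no remaining input can produce. Constants may now depend on $P$.

For the finitely many $n<1/\min_xP(x)$, the theorem holds with a large enough $c$. Indeed, $E^*_{\iid}$ is bounded uniformly in $R$ and $B$, and Lemma~\ref{lem:rank} gives $\lambda^*_{\iid}\ge\frac18\min_{\bx}P^n(\bx)$. We may thus assume that $P(x)\ge1/n$ for all $x$. The preceding proof then applies with the following simplifications.

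\emph{1) Section~\ref{sec:prop}.} Drop the constraint $Q_X=P$ from $j$ and $F$, so that they are finite for every $Q_Y$. The bound \eqref{eq:lip} still holds, because its proof leaves $Q_{XY}$ unchanged and $D(Q_{X|U}\|P|Q_U)=I_Q(X;U)+D(Q_X\|P)$. Lemma~\ref{lem:card} holds with $a=0$ in its proof. We need \eqref{eq:cj} and \eqref{eq:cF} only for $P'=P$. To obtain them, keep the same allowed minimizing kernel $Q_{X|YU}$ when $Q_{YU}$ is perturbed, instead of using Lemma~\ref{lem:repair}.

\emph{2) Section~\ref{sec:ach}.} Take $\pi_0=P^n$. The calculation was carried out in the form \eqref{eq:Jexp}, which does not assume $Q_X=P$, so it is unchanged.

\emph{3) Section~\ref{sec:conv}.} Replace $\cT_n(P)$ by $\cX^n$, allow any type $Q_Y$, and set $\kappa=0$. Then $a=0$, so \eqref{eq:identity} holds for every $\bx$. The equality $\E\,a(X)=\langle a,P\rangle$ in Lemma~\ref{lem:uniform} is trivial, and the rest of that proof is unchanged. In Lemma~\ref{lem:good}, omit $\bx^\circ$ and Steps~2 and~4, and take $\cG=\cG_0$. In Section~\ref{sec:assemble}, let $Q_Y$ be any type within $O(1/n)$ of a minimizer.

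\subsection{Proof of Corollary \ref{cor:exch}}
A permutation-invariant $\pi$ is uniform within each type class, and some class $\cT_n(P)$ has probability at least $(n+1)^{-|\cX|}$. By Lemma~\ref{lem:rank} and \eqref{eq:mono},
\begin{equation}
\lambda(\pi)\ge\tfrac18(n+1)^{-2|\cX|}\lambda^*(n,R,B,P).
\end{equation}
The claim follows from Theorem~\ref{thm:main}.

\section{Binary Symmetric Channel}\label{sec:bsc}
\subsection{Preliminaries}
With uniform $P$, the backward channel is the same BSC. Let $q_m$ be the pmf on $\{-1,1\}$ with mean $m$. Consider minimizing $\sum_{x,y}q_m(y)V(x|y)\log\frac{V(x|y)}{W(y|x)}$ over the kernels $V$ for which $q_m\cdot V$ has mean $s$. By the minimax theorem, the minimum equals
\begin{equation}
\sup_v\Big\{-sv-\tfrac{1+m}2\log(\cosh v-\beta\sinh v)-\tfrac{1-m}2\log(\cosh v+\beta\sinh v)\Big\}. \label{eq:K2}
\end{equation}
This is $K(m,s)$ after rearrangement. Consequently, $K$ is nonnegative and jointly convex, $K(-m,-s)=K(m,s)$, and $K(m,\beta m)=0$.

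Put $m_U=\E[Y|U]$ and $s_U=\E[X|U]$. Then $I(Y;U)=\E\,\eta(m_U)-\eta(\E Y)$. By \eqref{eq:Jexp}, the minimum of $J$ over the kernels with prescribed conditional means $s_u$ is
\begin{equation}
\eta(\E Y)+\E K(m_U,s_U)+|\E\,\eta(s_U)-R|^+. \label{eq:Jbsc}
\end{equation}

Related concavity properties of divergence envelopes were proved by Yu~\cite{Yu}. We need concavity along straight lines through the origin, because a linear choice of $s_U$ preserves the composition.

\begin{lemma}\label{lem:concave}
For each $\alpha\in[0,\beta]$, both $\eta(\alpha m)$ and $K(m,\alpha m)$ are nondecreasing concave functions of $\eta(m)$, for $m\in[0,1]$.
\end{lemma}
\begin{proof}
The statement about $\eta(\alpha m)$ is Mrs.~Gerber's lemma~\cite{WZ}. For $K$, the case $\alpha=\beta$ is trivial, so let $\alpha<\beta$. Put $g(v)=\artanh(\beta\tanh v)$. Its derivative $g'(v)=\beta/(1+(1-\beta^2)\sinh^2v)$ is decreasing for $v>0$.

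The objective in \eqref{eq:K2} is strictly concave in $v$. For $s=\alpha m$, it is stationary when
\begin{equation}
m=\frac{(1-\beta^2)\sinh v\cosh v}{\beta-\alpha-\alpha(1-\beta^2)\sinh^2v}. \label{eq:mv}
\end{equation}
The denominator is positive exactly when $g'(v)>\alpha$. On that interval of $v\ge0$, the right side of \eqref{eq:mv} increases from $0$ to $\infty$, and its ratio to $v$ increases too. Thus \eqref{eq:mv} identifies the maximizer for every $m\in[0,1]$. Differentiating at the maximizer, for $0<m<1$, gives
\begin{equation}
\frac{\mathrm dK(m,\alpha m)}{\mathrm d\eta(m)}=\frac{g(v)-\alpha v}{\artanh m}=\frac{g(v)-\alpha v}{v}\cdot\frac vm\cdot\frac m{\artanh m}.
\end{equation}
Each of the three factors is positive and decreasing in $m$. The endpoints follow by continuity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bsc}}
\emph{Upper bound on $E^*$.} Take $Q_Y$ uniform, and any $U$ with $I(Y;U)\le B$. Then $\E m_U=0$ and $\E\,\eta(m_U)\le\eta(m_B)$. Given $s\in[0,\beta m_B]$, choose $s_U=\alpha m_U$ with $\alpha=s/m_B$. Then $\E X=0$, so $Q_X=P$. By symmetry, Lemma~\ref{lem:concave} and Jensen's inequality, \eqref{eq:Jbsc} is at most $K(m_B,s)+|\eta(s)-R|^+$.

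\emph{Lower bound on $E^*_{\iid}$.} Fix $Q_Y$. If $|\E Y|\le m_B$, choose $U$ with $m_U\in\{-m_B,m_B\}$. Otherwise, choose $U$ constant. In both cases $I(Y;U)\le B$, and $|m_U|$ equals a constant $m\ge m_B$.

For any choice of $s_U$, put $\bar s=\E[s_U\sgn m_U]$. By symmetry and convexity, \eqref{eq:Jbsc} is at least $K(m,\bar s)+|\eta(\bar s)-R|^+$. Multiplying $(m,\bar s)$ by $m_B/m$ increases neither term, since $K$ and $\eta$ are convex, nonnegative and zero at the origin. Projecting the new $\bar s$ onto $[0,\beta m_B]$ also increases neither term, since $K(m_B,\cdot)$ is minimized at $\beta m_B$ and $\eta$ is minimized at $0$. So $E^*_{\iid}$ is at least the minimum in \eqref{eq:bsc}. Together with $E^*_{\iid}\le E^*$, this proves \eqref{eq:bsc}.

\emph{Comparison with $E_{\mathrm{sp}}$.} Write $R=\eta(s)$ with $0<s<\beta m_B$. In \eqref{eq:Esp}, choose $Q_{U|Y}(u|y)=(1+m_Buy)/2$, which is feasible for every $Q_Y$. Under the Markov chain, $\E[XU]=m_B\E[XY]$, and Fano's inequality gives $I(X;U)\ge\eta(\E[XU])$. The constraint $I(X;U)\le R$ therefore forces $\E[XY]\le s/m_B$.

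Applying data processing to the product $XY$ gives $E_{\mathrm{sp}}\ge K(1,s/m_B)$, because $K(1,z)=D(q_z\|q_\beta)$. On the other hand, \eqref{eq:bsc} gives $0<E^*\le K(m_B,s)$. Expanding \eqref{eq:K} around $v=0$ shows that
\begin{equation}
K(m,z)\sim\frac{(\beta m-z)^2}{2(1-\beta^2)}\qquad\text{as }z\to\beta m.
\end{equation}
Hence $K(1,s/m_B)/K(m_B,s)\to m_B^{-2}$ as $s\uparrow\beta m_B$, which proves \eqref{eq:gap}.

\section{Concluding Remarks}\label{sec:concl}
We have determined the best ensemble-average error probability of the IB channel up to a polynomial factor, for the constant composition and IID ensembles and at all rates. Three questions remain.

\emph{1)} We made no attempt to optimize the constant $c$ in Theorem~\ref{thm:main}. The exact polynomial order of the error probability is open.

\emph{2)} Theorem~\ref{thm:bsc} concerns the uniform composition. We have not shown that this composition maximizes $E^*$ for the BSC.

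\emph{3)} Our criterion is the ensemble average, as in~\cite{WJ}. The exponent of a typical codebook may be larger at low rates, and our converse does not apply to it.

\appendices
\section{Proof of Lemma \ref{lem:repair}}\label{app:repair}
View $A^\circ-A$ as a flow on the bipartite graph of rows and columns. A positive entry flows from its row to its column, and a negative entry flows in the opposite direction. The net outflow at a row is the difference of the row sums, and the net inflow at a column is the difference of the column sums.

As long as there is a directed cycle, subtract its smallest edge flow from all of its edges. This preserves the net flows and integrality, and does not increase any edge flow. Each step removes an edge, so the process ends with an acyclic flow.

That flow decomposes into simple paths from vertices with positive net outflow to vertices with positive net inflow. The paths have total weight $\epsilon/2$, and each has fewer than $k+\ell$ edges. Adding the remaining flow, with its signs, to $A$ gives $A'$.

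\section{Proof of Lemma \ref{lem:tilt}}\label{app:tilt}
For an allowed kernel $V$ defined on the support of $q$, put $r_V(x)=1/n+(q\cdot V)(x)/P(x)$ and
\begin{equation}
f_\theta(V)=\sum_{x,y}q(y)V(x|y)\Big[\log\frac{V(x|y)}{P(x)W(y|x)}+a(x)\Big]+\rho\sum_xP(x)r_V(x)\log r_V(x).
\end{equation}
This function is continuous and strictly convex on a compact convex set, so it has a unique minimizer $V^\theta$. The second sum is smooth because $r_V\ge1/n$, whereas $t\log t$ has slope $-\infty$ at zero. Hence $V^\theta$ is positive on every allowed pair with $q(y)>0$.

Put $r=r_{V^\theta}$. The Lagrange conditions say that, for each such $y$, the quantity
\begin{equation}
\log\frac{V^\theta(x|y)}{P(x)W(y|x)}+a(x)+\rho\log r(x)
\end{equation}
is the same for all allowed $x$. Thus $V^\theta=V_{\theta,r}$ on the support of $q$, and $r_{\theta,q}\triangleq r$ satisfies \eqref{eq:fix}.

Bound the second sum in $f_\theta$ from below by its tangent at $V^\theta$. The Lagrange conditions, data processing and Pinsker's inequality then give
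\begin{equation}
f_\theta(V)-f_\theta(V^\theta)\ge D(V\|V^\theta|q)\ge\tfrac12\|q\cdot V-q\cdot V^\theta\|_1^2. \label{eq:strong}
\end{equation}
Let $\epsilon=\|\theta-\theta'\|_\infty$. Every $r_V$ obeys \eqref{eq:rbounds}, so
\begin{equation}
|f_\theta(V)-f_{\theta'}(V)|\le\big(1+\tfrac32\log(2n)\big)\epsilon\le2n\epsilon.
\end{equation}
Since $V^{\theta'}$ minimizes $f_{\theta'}$, it follows that $f_\theta(V^{\theta'})-f_\theta(V^\theta)\le4n\epsilon$. By \eqref{eq:strong}, $\|q\cdot V^{\theta'}-q\cdot V^\theta\|_1\le3\sqrt{n\epsilon}$. Dividing by $P(x)\ge1/n$, and using that the logarithm is $n$-Lipschitz on $[1/n,\infty)$, proves \eqref{eq:holder}.

\section{Proof of Lemma \ref{lem:ball}}\label{app:ball}
We use the following theorem of Stromquist and Woodall~\cite{SW}: given $k$ nonatomic probability measures on an interval and $\alpha\in[0,1]$, some union of at most $k$ intervals has measure $\alpha$ under each of them.

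Put $S=\sum_i\xi_i$ and $p(z,t)=\Prob\{\|S-z\|_\infty\le t\}$. We first show that, for all $z,z'\in\mathbb R^d$, $t\ge0$ and $\alpha\in[0,1]$,
\begin{equation}
p\big(\alpha z+(1-\alpha)z',\ t+4(d+1)\big)\ge(n+1)^{-2(d+1)}\,p(z,t)\,p(z',t). \label{eq:cross}
\end{equation}
Let $(\xi'_i)$ be an independent copy of $(\xi_i)$, with sum $S'$. For $I\subseteq[n]$, put $S_I=\sum_{i\in I}\xi_i+\sum_{i\notin I}\xi'_i$. For each fixed $I$, the vector $S_I$ has the same distribution as $S$.

Fix a realization, and let $h:(0,n]\to[-2,2]^d$ equal $\xi_i-\xi'_i$ on $(i-1,i]$. Apply the theorem to the $d+1$ measures with densities proportional to $1,3+h_1,\dots,3+h_d$. It gives a union of at most $d+1$ intervals over which $h$ integrates to $\alpha(S-S')$. Rounding the endpoints down to integers changes each coordinate of the integral by at most $4(d+1)$. Hence some union $I$ of at most $d+1$ integer intervals satisfies
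\begin{equation}
\|S_I-\alpha S-(1-\alpha)S'\|_\infty\le4(d+1).
\end{equation}
There are at most $(n+1)^{2(d+1)}$ such sets $I$. On the event that $S$ is within $t$ of $z$ and $S'$ is within $t$ of $z'$, one of the vectors $S_I$ is thus within $t+4(d+1)$ of $\alpha z+(1-\alpha)z'$. The union bound proves \eqref{eq:cross}.

Now let $\hat S$ be the coordinatewise floor of $S$. It takes values in $\{-n,\dots,n\}^d$, and $\|\E\hat S\|_\infty\le1$. Call a value \emph{heavy} if its probability is at least $(2n+1)^{-d-1}$. The other values have total probability at most $1/(2n+1)$. Hence $\bar z=\E[\hat S\mid\hat S\text{ is heavy}]$ is within distance $1$ of $\E\hat S$, and $\|\bar z\|_\infty\le2$.

By Carath\'eodory's theorem, $\bar z$ is a convex combination of at most $d+1$ heavy values. Each heavy value $z$ has $p(z,1)\ge(2n+1)^{-d-1}$. Applying \eqref{eq:cross} at most $d$ times yields
\begin{equation}
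p\big(0,\ 3+4d(d+1)\big)\ge p\big(\bar z,\ 1+4d(d+1)\big)\ge(n+1)^{-2d(d+1)}(2n+1)^{-(d+1)^2},
\end{equation}
which proves the lemma.

\end{document}
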